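# Recovering sparse networks from one short trajectory: Depth and sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy samples of a single trajectory, recorded during a fixed time window, are needed to recover a network of $N$ phase oscillators. On every strongly connected network of bounded degree, and at any coupling strength, $\exp(C\sqrt{\log N\log\log N})$ samples give the exact inputs of all but a vanishing fraction of the nodes. On a directed ring, no method succeeds if $C$ is replaced by a small constant. No ergodicity, mixing or incoherence is assumed. With the data held fixed, the solution is unchanged when the basis is extended by higher harmonics and triplet motifs.

## 1 Introduction

Rhythmic activity in neural tissue, chemical reactors and power grids is commonly modelled by networks of oscillators. The oscillators can often be recorded, while their connections have to be inferred. A standard procedure expands each phase velocity in Fourier modes and fits the coefficients [1, 2]. In a large network there are many candidate modes and few are present, so one hopes to manage with little data.

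Novaes, Roque dos Santos and Pereira [3] supported this hope with experiments on stars and rings, and suggested that the amount of data is governed by the sparsity. They also proved that sparse recovery is stable under extensions of a suitably adapted basis. Their theorem assumes an ergodic absolutely continuous measure and prior knowledge of the sparse representation. It leaves open how much data is required.

In this work we answer that question for their phase model, observed with noise during a fixed time window. We show that:

$(i)$ on strongly connected networks of bounded degree, the number of samples needed to recover the inputs of most nodes is, in the worst case,
$$
\exp\Big(\Theta\big(\sqrt{\log N\,\log\log N}\big)\Big),
$$
and the directed ring is a worst case;

$(ii)$ the same data give the same solution for all bases in a large class;

$(iii)$ recovering every node at once requires, in the worst case, a power of $N$, and a power of $N$ suffices.

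The quantity in $(i)$ is smaller than any power of $N$ and larger than any power of $\log N$. The upper bound uses the depth of the network in place of time averages. The signal of an oscillator carries a faint trace of each node upstream of it, and a false input can imitate a true one only by reproducing many of these traces at once.

## 2 Phase dynamics

### 2.1 The model

We consider a directed graph without loops on $N$ nodes. We write $k\to i$ when $k$ is a *parent* of $i$. With $z_i=e^{\mathrm j\theta_i}$ and $\mathrm j^2=-1$, the equations of motion are
$$
\dot\theta_i=\omega_i+\sum_{k\to i}\Big(\alpha_{ik}\frac{z_k}{z_i}+\overline{\alpha_{ik}}\,\frac{z_i}{z_k}\Big).\tag{1}
$$
The choice $\alpha_{ik}=\alpha/(2\mathrm j)$ gives the coupling $\alpha\sin(\theta_k-\theta_i)$ of [3]. Other choices allow unequal strengths, repulsion and phase lags.

We fix $\Delta\ge2$, $\Lambda\ge1$ and $T>0$, and assume the following.

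- Each node has at most $\Delta$ parents and at most $\Delta$ children.
- On each link, $\Lambda^{-1}\le|\alpha_{ik}|\le\Lambda$.
- The frequencies are independent, with a common density bounded by $\Lambda$ and supported in $[-\Lambda,\Lambda]$.
- The initial phases are independent, uniform, and independent of the frequencies.

The data are the values $z_l(t)$ of all nodes at the $n$ times $t=T/n,2T/n,\dots,T$. Independent Gaussian errors of variance $\sigma^2$ are added to their real and imaginary parts.

Positive constants $C,c$ may change from line to line. They depend only on $\Delta,\Lambda,T$ and the degree $q$ of the basis introduced below. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken on $[0,T]$, and functions of the phases are evaluated along the trajectory.

### 2.2 Estimates independent of the size

Let $d(u,l)\le\infty$ be the length of a shortest directed path, or *geodesic*, from $u$ to $l$. Put $d(u,U)=\min_{l\in U}d(u,l)$ and
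$$
G_{lu}(t)=\frac{\partial\theta_l(t)}{\partial\theta_u(0)}.
$$
Each differentiation along (1) brings in one more layer of parents. Hence, if $f$ involves only the phases in $U$, the Taylor coefficient of order $s$ of $f(\theta(t))$ involves only nodes with $d(u,U)\le s$. In particular, $G_{lu}(t)=O(t^{d(u,l)})$.

**Lemma 1.** *(i) There is a constant $\tau>0$ such that every real solution extends holomorphically to $|\operatorname{Im}t|\le\tau$, with $|\operatorname{Im}\theta_l|\le1$. Moreover $|G_{lu}(t)|\le C$ for $|t|\le\tau$.*

*(ii) Let $t_0\in[0,T]$. Any $m$ of the $2N$ coordinates of $(\theta(t_0),\omega)$ have conditional density at most $C^m$, given the other coordinates.*

*Proof.* Let $X$ be the vector field in (1). On the set $\max_l|\operatorname{Im}\theta_l|\le1$, the components of $X$ and the absolute row and column sums of $DX$ are at most $C$. This gives (i).

By Liouville's formula, the density of $(\theta(t_0),\omega)$ is the initial product density multiplied by
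$$
J=\exp\Big(-\int_0^{t_0}\operatorname{div}X(\theta(t))\,dt\Big).
$$
All partial derivatives of $\operatorname{div}X$ are bounded by $C$. By Gronwall's inequality, the derivative of $\theta(t)$ with respect to one coordinate of $(\theta(t_0),\omega)$ has $\ell^1$ norm at most $C$. Varying $m$ coordinates therefore changes $\log J$ by at most $Cm$, which gives (ii). ∎

## 3 The recovery method

### 3.1 The basis functions

For $\nu\in\mathbb Z^N$ we write $z^\nu=e^{\mathrm j\nu\cdot\theta}$, and $\mathbf e_k$ denotes a unit vector. Fix an integer $q\ge2$.

**Definition 1 (Admissible basis).** A set $\mathcal L=-\mathcal L$ of nonzero modes with $|\nu|_1\le q$ is *admissible* if it contains all $\mathbf e_k-\mathbf e_l$ with $k\ne l$, and no other element of $\mathcal L$ has both an entry $1$ and an entry $-1$.

The basis of [3] and its extensions by higher harmonics are admissible. One may also add all modes of degree at most $q$ on one or two nodes, and all triplet motifs whose entries sum to zero, such as $\theta_k+\theta_l-2\theta_i$. The true modes of node $i$ are
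$$
S_i=\{\pm(\mathbf e_k-\mathbf e_i):k\to i\}.
$$

### 3.2 Smoothing the data

We replace each time series by its least squares polynomial fit $\hat z_l$ of degree $M$.

**Lemma 2.** *Let $\varepsilon\le\min\{c,e^{-\sqrt{\log N}}\}$ and $M=\lceil C\log(1/\varepsilon)\rceil$. If $n\ge(1+\sigma^2)\varepsilon^{-3}$, then with probability at least $1-\varepsilon$,*
$$
\max_l\|\hat z_l-z_l\|_{C^1[0,T]}\le\varepsilon .
$$
*The same bound holds if $\hat z_l$ interpolates samples at $M+1$ Chebyshev points, with arbitrary errors of size at most $\varepsilon^2$.*

*Proof.* By Lemma 1, the truncated Chebyshev series $P_l$ of $z_l$ has $C^1$ error at most $Ce^{-cM}$.

By Markov's inequality for derivatives, a polynomial of degree $M$ stays above half its maximum modulus on an interval of length $T/(4M^2)$. Since $n\ge8M^2$, its $C^1$ norm is at most $CM^3$ times its root mean square over the samples.

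The root mean square of $\hat z_l-P_l$ is at most $Ce^{-cM}+\sigma\sqrt{\chi_l/n}$, where $\chi_l$ is chi-squared with $2M+2$ degrees of freedom. With probability at least $1-\varepsilon$, all $\chi_l$ are at most $C(M+\log(N/\varepsilon))\le CM^2$. This proves the first claim. The second follows in the same way, since the Lebesgue constant of the Chebyshev points is $O(\log M)$. ∎

### 3.3 The minimization

We estimate $\dot\theta_i$ by $\hat v_i=\operatorname{Im}(\overline{\hat z_i}\,\hat z_i')$. We form $\hat z^\nu$ using complex conjugates for negative powers. Given a tolerance $\varepsilon$, we look for a smallest set $S\subset\mathcal L$, with $|S|\le2\Delta$, such that
$$
\Big\|\hat v_i-\sum_{\nu\in S\cup\{0\}}x_\nu\hat z^\nu\Big\|_2\le\varepsilon\quad\text{for some coefficients }|x_\nu|\le\Lambda.\tag{2}
$$
This amounts to $N^{O(q\Delta)}$ convex problems of bounded dimension. For nodes with a single input we will see that $L_1$ minimization also works.

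## 4 Limits of any recovery method

We begin with the lower bounds. Fix a network, its frequencies and its initial phases, and attach the labels $1,\dots,N$ to its nodes by a uniformly random permutation $\pi$. The recovery method may know everything except $\pi$.

**Lemma 3.** *Let $k\to i$. Suppose that $m$ nodes $l$, different from $i$ and from its parents, satisfy $\|z_l-z_k\|_\infty\le\varepsilon$. Then any method finds the parents of $i$ with probability at most $1/(m+1)+\varepsilon\sqrt n/\sigma$.*

*Proof.* Consider $\pi$ and the $m$ labelings obtained by exchanging the labels of $k$ and one of the nodes $l$. An exchange only swaps two time series, so it moves the mean of the data by at most $\varepsilon\sqrt{2n}$. The law of the data changes by at most $\varepsilon\sqrt n/\sigma$ in total variation.

The $m+1$ labelings give $i$ the same label and pairwise different parent sets. The events that the method returns these sets are disjoint, so the average of the $m+1$ success probabilities obeys the stated bound. Each of the labelings is uniformly distributed. ∎

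### 4.1 Results for general networks and the ring

**Theorem 1 (Necessary data).** *Suppose that every node has a parent and that the labels are random. If $n\le\sigma^2\exp(c\sqrt{\log N})$, then for any method the expected fraction of nodes whose parents are found tends to zero as $N\to\infty$. For the directed ring with equal couplings, the same holds if*
$$
n\le\sigma^2\exp\big(c\sqrt{\log N\log\log N}\big).
$$

*Proof.* Suppose that the $N$ signals can be divided into at most $\sqrt N$ classes of diameter at most $C\varepsilon$. At most $N^{3/4}$ nodes lie in classes with fewer than $N^{1/4}$ elements, and they have at most $\Delta N^{3/4}$ children. Applying Lemma 3 to all other nodes, we bound the expected fraction by
$$
CN^{-1/4}+C\varepsilon\sqrt n/\sigma .
$$
This tends to zero if $\varepsilon\to0$ and $n\le\sigma^2/\varepsilon$.

By Lemma 1, a signal is determined to accuracy $\varepsilon$ by $C\log(1/\varepsilon)$ bounded Chebyshev coefficients, each given to accuracy $\varepsilon^2$. This yields $\exp(C\log^2(1/\varepsilon))$ classes, the classical entropy bound for analytic functions [4]. We can therefore take $\log(1/\varepsilon)=c\sqrt{\log N}$.

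On the ring, suppose that the frequencies and initial phases of the nodes $k-h$ and $l-h$ agree within $\varepsilon$ for $0\le h<R$. Put $\delta_h=|z_{k-h}-z_{l-h}|$. Gronwall's inequality gives
$$
\delta_h(t)\le C\varepsilon+C\int_0^t\delta_{h+1}\quad(h<R),\qquad\delta_R\le2 .
$$
Hence $\delta_0\le C\varepsilon+2(CT)^R/R!$, which is at most $C\varepsilon$ for $R=\lceil C\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$. There are now only $(C/\varepsilon)^{2R}$ classes, and we can take $\log(1/\varepsilon)=c\sqrt{\log N\log\log N}$. ∎

### 4.2 Results for networks with twins

Take nodes $u_h,k_h,l_h,l_h'$, with $h$ modulo $N/4$, and equal couplings along the paths
$$
u_h\to k_h\to u_{h+1},\qquad u_h\to l_h\to l_h'\to u_{h+1}.
$$
This network is strongly connected. The twins $k_h,l_h$ have the same parent. Their frequencies and initial phases agree within $\varepsilon$ with probability at least $c\varepsilon^2$, independently for each $h$, and then their signals agree within $C\varepsilon$.

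Let $\sigma>0$ be fixed and $n=o(N)$. Choose $\varepsilon$ with $N\varepsilon^2\to\infty$ and $n\varepsilon^2\to0$. With probability tending to one, some pair of twins is $C\varepsilon$-close. By Lemma 3, no method recovers the *whole* network with probability above $1/2+o(1)$.

## 5 Recovery of deep networks and stability under basis extension

### 5.1 Depth guarantees separation

By the proof of Theorem 1, most signals have many near copies. The coherence of the basis thus tends to one, and arguments based on restricted isometries do not apply. We instead bound how well a wrong model can fit. Put $p=4\Delta(q+2)$.

**Definition 2 (Depth).** A network has *depth at least $R$* if for every nonempty set $U$ of at most $p$ nodes there is a node $u$ with $d(u,U)=R$.

Fewer than $p\Delta^R$ nodes satisfy $d(u,U)<R$. So a strongly connected network has depth at least $R$ whenever $p\Delta^R\le N$.

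**Definition 3 (Anchored polynomials).** For a node $i$, let $\mathcal F_i$ be the set of expressions
$$
f=x_0+\sum_{a=1}^m x_az^{\nu_a},\qquad m\le4\Delta,\quad|\nu_a|_1\le q+2,\quad|x_0|,\dots,|x_m|\le1,
$$
in which every $\nu_a$ has a nonzero entry at $i$ or at a parent of $i$. We write $U(f)$ for the union of the supports of the $\nu_a$, so that $|U(f)|\le p$.

The other entries of the modes may lie anywhere in the network.

**Theorem 2 (Separation).** *There are constants $R_0,C_0$ with the following property. Let the network have depth at least $R\ge R_0$, and let*
$$
E\ge\frac{\log N}{R}+R\log R.\tag{3}
$$
*For each node $i$, with probability at least $1-e^{-E}$, every $f\in\mathcal F_i$ with $|x_0|\ge e^{-E}$ satisfies $\|f\|_2\ge e^{-C_0E}$.*

Earlier guarantees with few samples rely on a steady supply of randomness. It comes from chaos in Tran and Ward [5], and in the work of Pereira, Roque dos Santos and van Strien [6], which is the closest to ours and obtains a length logarithmic in $N$ for mixing dynamics. It comes from many independent initial conditions in [7], and from stochastic dynamics in [8, 9]. For phase oscillators, Dönmez and Rink [10] bound the error in the resonant couplings, assuming that the basis matrix is injective.

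Theorem 2 is also related to qualitative results on the identification of analytic systems [11, 12], and to Joly's theorem that one cell of a generic network reflects the behaviour of the cells upstream [13]. We know of no earlier bound sublinear in $N$ for noisy data from one trajectory of (1).

The proof uses two propositions. The first says that nodes downstream of a path respond to it in linearly independent ways.

**Proposition 1.** *Let $V$ be a set of $m\le p$ nodes, let $h\ge1$, and let $v_{m-1}\to\dots\to v_0$ be a path such that*
$$
d(v_a,l)=h+a+b_l,\qquad b_l\ge0,\qquad l\in V,\ 0\le a<m.\tag{4}
$$
*Put $B=\max_lb_l$ and $\beta(B)=p(B+2p)$. Define functions $W_s$ of the initial phases and the frequencies by*
$$
W(t)=\det\big[t^{-h}G_{lv_a}(t)\big]_{l,a}=\sum_{s\ge0}W_s\,t^s .
$$
*There is a nonrandom $s\le\beta(B)$ such that, for all $t_0\in[0,T]$ and $x>0$,*
$$
\mathbb P\big(|W_s(\theta(t_0),\omega)|\le x\big)\le(2h)^{Ch}x^c .
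$$
*Here $C$ and $c$ also depend on $B$.*

The proof is in Appendix A. The second proposition rules out approximate relations that are sensitive to all their variables. We write $\partial_l=\partial/\partial\theta_l$.

**Proposition 2.** *There are constants $R_0$ and $K\ge2$ with the following property. Let the depth be at least $R\ge R_0$, and let $0<\eta\le N^{-1/R}R^{-R}$. The probability that some $f\in\mathcal F_i$ with $U(f)\ne\emptyset$ satisfies*
$$
\|f\|_\infty\le\eta^K,\qquad\|\partial_lf\|_\infty\ge\eta\quad\text{for all }l\in U(f)\tag{5}
$$
*is at most $\eta$.*

*Proof.* Put $\varepsilon=\eta^K$. No constant below depends on $K$, which is chosen last. Factors $C^R$ and $R^{CR}$ are absorbed in $\eta^{-C}$.

*Step 1: An upstream path.* Fix the modes of $f$ and put $U=U(f)$. The choices in this step depend only on $U$ and the graph.

Choose a node of $U$ that is $i$ or a parent of $i$. Let $U'\subset U$ consist of the nodes reached from it by jumps within $U$ of undirected length at most $3R$. By the depth assumption there is a path
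$$
u_R\to\dots\to u_0\in U',\qquad d(u_h,U')=h .
$$
For $l\in U$ put $b_l(h)=d(u_h,l)-h$. These functions are nonnegative and nonincreasing in $h$. We have $b_{u_0}=0$, and $b_l(h)>R$ for $l\notin U'$.

Let $B_0=0$, $B_1=\beta(B_0),\dots,B_p=\beta(B_{p-1})$, and $B_*=B_p+1$. We take $R_0\ge B_*$. The functions $\min\{b_l,B_*\}$ change value at most $pB_*$ times in total. They are therefore all constant on some interval $H\subset\{1,\dots,R\}$ with at least $cR$ elements.

Since $b_{u_0}=0$, one of the $p$ intervals $(B_0,B_1],\dots,(B_{p-1},B_p]$ contains none of these constant values. Call it $(B,\beta]$, so that $\beta=\beta(B)$. Let
$$
V=\{l\in U:b_l\le B\text{ on }H\},\qquad m=|V|.
$$
Then $u_0\in V\subset U'$, and $b_l>\beta$ on $H$ for $l\in U\setminus V$.

If $R_0$ is large, we can choose $r\ge cR$ indices $h_1<\dots<h_r$, with gaps larger than $\beta$, such that $h,\dots,h+m-1\in H$ for each chosen $h$. For each of them, $V$ and the path $v_a=u_{h+a}$ satisfy (4).

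*Step 2: Nondegeneracy near $i$.* Fix a grid of mesh $c\eta$ in $[0,T]$. Consider all configurations in Proposition 1 with $h\le R$ and $\max b_l\le B_*$ whose nodes lie within undirected distance $(3p+1)R+1$ of $i$. There are at most $C^R$ of them. They include the configurations of Step 1 for every $U$.

By Proposition 1 and a union bound, there is a constant $C_1$ such that, with probability at least $1-\eta/2$,
$$
|W_s(\theta(t_0),\omega)|\ge\eta^{C_1}\tag{6}
$$
for all these configurations and all grid times $t_0$. Here $s$ is the index provided by Proposition 1.

*Step 3: Sensitive Taylor coefficients.* Suppose that (5) and (6) hold. Round the coefficients of $f$ to a net of mesh $\varepsilon$. The rounded function, still called $f$, satisfies
$$
\|f\|_\infty\le C\varepsilon,\qquad|\partial_{u_0}f(\theta(t_0))|\ge\eta/2
$$
at some grid time $t_0$. Restart the flow at $t_0$ and write $f(\theta(t_0+t))=\sum_sF_st^s$, where the $F_s$ are functions of $(\theta(t_0),\omega)$.

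By Lemma 1 and the two-constants theorem, $|f|\le C\varepsilon^c$ at complex times within $\tau/2$ of $[0,T]$. Cauchy's estimate gives
$$
|F_s|\le\varepsilon^c\eta^{-C}\qquad(s\le R+B_*).\tag{7}
$$

Fix one of the chosen indices $h$. Put $c_l(t)=\partial_lf(\theta(t_0+t))$ and
$$
y_a(t)=\sum_s\frac{\partial F_s}{\partial\theta_{v_a}}\,t^s=\sum_{l\in U}c_l(t)\,G_{lv_a}(t).
$$
The terms with $l\notin V$ are $O(t^{h+\beta+1})$. Cramer's rule gives
$$
c_{u_0}(t)\,W(t)=\sum_{a<m}t^{-h}y_a(t)\,\Gamma_a(t)\pmod{t^{\beta+1}},
$$
where the $\Gamma_a$ are cofactors of the matrix defining $W$. By Lemma 1, their Taylor coefficients up to order $\beta$ are at most $C^R$. Those of $1/c_{u_0}$ are at most $C\eta^{-\beta-1}$.

Dividing by $c_{u_0}$ and using (6), we find $a<m$ and $0\le s\le\beta$ with
$$
\Big|\frac{\partial F_{h+s}}{\partial\theta_{u_{h+a}}}\Big|\ge\eta^{C}.\tag{8}
$$

*Step 4: The probability of many coincidences.* Fix the rounded $f$, the grid time, and a pair $(a,s)$ for each of the $r$ indices $h$. Condition on $\omega$ and on all phases at time $t_0$ except the $r$ phases $\theta_{u_{h+a}}$.

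Each $F_{h+s}$ is a trigonometric polynomial of degree at most $CR$ in every phase. Its real and imaginary parts, when nonconstant in a phase, take each value at most $CR$ times. By the change of variables formula, the values of $\theta_{u_{h+a}}$ at which $F_{h+s}$ satisfies both (7) and (8) form a set of measure at most $\varepsilon^c\eta^{-C}$.

Moreover, $F_{h+s}$ does not involve the phases selected for later indices, because those nodes are at distance greater than $h+\beta$ from $U$. We integrate over the $r$ phases from the last to the first, use Lemma 1(ii), and sum over the at most $C^r$ choices of pairs. The resulting probability is at most
$$
(\varepsilon^c\eta^{-C})^r\le\varepsilon^{c_1R}
$$
for all large $K$, with $c_1>0$ independent of $K$.

There are at most $N^{C_2}\varepsilon^{-C_2}$ choices of modes, rounded coefficients and grid time. Take $R_0\ge2C_2/c_1$. The total probability is then at most $N^{C_2}\eta^{Kc_1R/2}$. Since $\eta^R\le1/N$, this is less than $\eta/2$ for large $K$. Adding the probability that (6) fails completes the proof. ∎

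*Proof of Theorem 2.* We remove one term at a time by differentiation, as in the proof of Descartes' rule and in the theory of fewnomials [14]. Put
$$
\rho_m=e^{-E}(q+3)^{m-4\Delta},\qquad\eta_0=\rho_0,\qquad\eta_m=(\eta_{m-1}/2)^K .
$$
Let $A_m$ be the event that $\|f\|_\infty\ge\eta_m$ for all $f\in\mathcal F_i$ with at most $m$ nonconstant terms and $|x_0|\ge\rho_m$. The event $A_0$ always holds.

Suppose that $A_{m-1}$ holds and that $f$ violates $A_m$. Then $U(f)\neq\emptyset$. For $l\in U(f)$, choose a mode $\nu$ of $f$ whose entry $\nu(l)$ is nonzero, and set
$$
g=\frac1{q+3}\Big(f-\frac{\partial_lf}{\mathrm j\,\nu(l)}\Big).
$$
This function lies in $\mathcal F_i$ and has at most $m-1$ nonconstant terms. Its constant term has modulus at least $\rho_{m-1}$. Thus $\|g\|_\infty\ge\eta_{m-1}$, and
$$
\|\partial_lf\|_\infty\ge\eta_{m-1}-\eta_m\ge\eta_{m-1}/2 .
$$
So $f$ satisfies (5) with $\eta=\eta_{m-1}/2$. Proposition 2 gives $\mathbb P(A_{m-1}\setminus A_m)\le\eta_{m-1}/2$.

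Summing over $m$, the event $A_{4\Delta}$ fails with probability at most $e^{-E}$. Also $\eta_{4\Delta}\ge e^{-CE}$. Finally, $t\mapsto f(\theta(t))$ is bounded and Lipschitz with constant $C$, so $\|f\|_2\ge c\|f\|_\infty^{3/2}$. ∎

### 5.2 Sparse solutions are exact in every admissible basis

**Theorem 3 (Sufficient data).** *There are constants $R_0,C$ with the following property. Let the depth be at least $R\ge R_0$, let $E$ satisfy (3), and let*
$$
n\ge(1+\sigma^2)e^{CE}.
$$
*Take $\varepsilon=e^{-(C_0+1)E}$ in (2). For each node $i$, with probability at least $1-2e^{-E}$, the following holds for all admissible bases simultaneously: the unique smallest feasible set is $S_i$, and every feasible fit gives the couplings $\alpha_{ik}$ within $2\Lambda e^{-E}$.*

*The same conclusion holds with $O(E)$ samples at Chebyshev points, with arbitrary errors of size at most $e^{-CE}$.*

*Proof.* We work on the events of Theorem 2 and of Lemma 2, the latter with accuracy $\varepsilon^2$. For any fit allowed in (2), the residuals computed from $\hat z$ and from $z$ differ by at most $C\varepsilon^2\le\varepsilon$. So the true coefficients $x^*$ are feasible. Moreover, every feasible $x$ satisfies
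$$
\|g\|_2\le2\varepsilon,\qquad g=\sum_\nu(x^*_\nu-x_\nu)z^\nu .
$$

Let $\nu^*=\pm(\mathbf e_k-\mathbf e_i)\in S_i$. By admissibility, no other mode of $g$ agrees with $\nu^*$ at both $i$ and $k$. Therefore $f=g/(2\Lambda z^{\nu^*})$ belongs to $\mathcal F_i$. Since $\|f\|_2<e^{-C_0E}$, Theorem 2 forces
$$
|x^*_{\nu^*}-x_{\nu^*}|<2\Lambda e^{-E}.
$$
For large $R_0$ the right side is less than $1/\Lambda$, so $x_{\nu^*}\ne0$. Every feasible set thus contains $S_i$. ∎

**Corollary 1 (Sample complexity).** *Fix $\sigma>0$, consider strongly connected networks, and let $N$ be large. Put $L_N=\sqrt{\log N\log\log N}$.*

*(i) If $n\ge e^{CL_N}$, then on every such network the expected fraction of nodes whose parents are not found by (2) is at most $e^{-L_N}$.*

*(ii) If $n\le e^{cL_N}$, then for any method there is a labelled directed ring on which the expected fraction of nodes whose parent is found is $o(1)$.*

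*(iii) With $N^C$ samples, the whole network is recovered with probability at least $1-2/N$. With $o(N)$ samples and $N$ divisible by four, no method recovers every such network with probability above $1/2+o(1)$.*

*Proof.* The depth is at least $R=\lceil\sqrt{\log N/\log\log N}\rceil$, and $E=2L_N$ satisfies (3). Theorem 3 gives (i), and Theorem 1 gives (ii). For (iii), take $E=2\log N$ and sum over the nodes. The negative statement is in Section 4.2. ∎

The last assertion of Theorem 3 shows that $O(L_N)$ samples of $O(L_N)$ digits suffice for (i). This is $O(\log N\log\log N)$ bits per oscillator, whereas naming a single parent takes $\log_2N$ bits.

**Remark 1.** Some depth is necessary. Consider a disjoint union of directed rings of a large fixed length $\ell$, with equal couplings. Its depth is at least $\lfloor\ell/p\rfloor-1$, so $N^{C/\ell}$ samples recover most nodes. Its signals fall into $(C/\varepsilon)^{2\ell}$ classes, so the proof of Theorem 1 shows that $N^{c/\ell}$ samples are needed.

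**Remark 2.** Some restriction on the basis is also necessary. In Section 4.2, with high probability a pair of twins $l,l'$ has $\|z_l/z_{l'}-1\|_\infty\le N^{-1/2+o(1)}$. The four-body mode $\mathbf e_k-\mathbf e_i+\mathbf e_l-\mathbf e_{l'}$ then imitates any link $k\to i$ to that accuracy.

### 5.3 $L_1$ minimization is optimal on the ring

Suppose that node $i$ has a single input $\alpha\sin(\theta_k-\theta_i)$. Form the real columns $\operatorname{Re}\hat z^\nu$ and $\operatorname{Im}\hat z^\nu$, taking one $\nu$ from each pair $\pm\nu$ in $\mathcal L$. Subtract their time averages, discard the columns of norm less than $\rho$, and normalize the others. Call the result $\Theta$. Let $v$ be $\hat v_i$ minus its average, and consider
$$
\min\|x\|_1\quad\text{subject to}\quad\|\Theta x-v\|_2\le\varepsilon.\tag{9}
$$

**Corollary 2.** *Under the hypotheses of Theorem 3, with a larger $C$, there are choices $\rho=e^{-C_1E}$ and $\varepsilon=e^{-C_2E}$ such that the following holds with probability at least $1-3e^{-E}$. In every admissible basis the true column is retained, and each solution of (9) satisfies $\|x-x^*\|_1\le e^{-E}\|x^*\|_1$, where $x^*$ is the true coefficient vector.*

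*Proof.* Use Lemma 2 with accuracy $\varepsilon^2$, where $C_2$ is chosen last. Then $x^*$ is feasible. Put $\nu^*=\mathbf e_k-\mathbf e_i$.

Divide the centred true column by $2z^{\nu^*}$. Theorem 2 shows that its norm is at least $\rho$ if $C_1$ is large. So it is retained, and $\|x^*\|_1\ge c\rho$. Let $\phi^*$ be its normalization.

Let $\phi$ be any other retained column. Up to the smoothing error, $c\rho(\phi^*\pm\phi)/z^{\nu^*}$ belongs to $\mathcal F_i$ and has constant term of modulus at least $c'\rho$. This includes the cosine of the same mode, whose contribution is orthogonal in $\mathbb C$ to that of the sine. Theorem 2, with $E$ replaced by a constant multiple, gives $\|\phi^*\pm\phi\|_2\ge\gamma=e^{-CE}$. Hence $|\langle\phi^*,\phi\rangle|\le1-\gamma^2/2$.

Let $x$ solve (9), and let $x'$ be its part outside the true column. Since $\|x\|_1\le\|x^*\|_1$,
$$
\|x^*\|_1-2\varepsilon\le|\langle\phi^*,\Theta x\rangle|\le\|x^*\|_1-\tfrac12\gamma^2\|x'\|_1 .
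$$
Thus $\|x'\|_1\le4\varepsilon/\gamma^2$. The error in the remaining coefficient is at most $2\varepsilon+\|x'\|_1$. The claim follows for large $C_2$. ∎

By Theorem 1, on the ring this number of samples is optimal up to the constant in the exponent.

## 6 Conclusions

We found the order of the logarithm of the number of noisy samples needed to recover a sparse oscillator network from one short trajectory. Two effects compete. Using $R$ upstream layers reduces the cost of excluding false inputs to $N^{O(1/R)}$, while resolving those layers costs $R^{O(R)}$. Their balance gives $\exp(\Theta(\sqrt{\log N\log\log N}))$, and the ring shows that no method improves on it. Networks made of small modules need a power of $N$, so depth makes the recovery easier.

The results concern a fixed window sampled increasingly finely, and they assume that the phases are measured. The constants are large and deteriorate as the coupling tends to zero. We have not treated long recordings at a fixed sampling rate. We also do not know whether $L_1$ minimization attains the bound for nodes with several inputs.

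## Appendix A. Proof of Proposition 1

We first record a standard estimate.

**Lemma 4.** *Let $Q$ be a polynomial in $k$ variables, of degree at most $D$ in each, and let $x\ne0$ be one of its coefficients. If each variable is integrated over the unit circle or over $[-\Lambda,\Lambda]$, then*
$$
\int|Q|^{-1/(2D)}\le C(D,\Lambda)^k\,|x|^{-1/(2D)}.
$$

*Proof.* In one variable, write $Q(\zeta)=x'\prod_r(\zeta-r)/\max\{1,|r|\}$, where $r$ runs over the roots. Then $|x|\le2^D|x'|$. The integral of the power $-1/2$ of the modulus of each factor is bounded uniformly in $r$, so Hölder's inequality applies. The general case follows by integrating one variable at a time. ∎

*Proof of Proposition 1.* We find one coefficient of $W_s$ that is not too small and apply Lemma 4. As in the theory of structural controllability [15], we reach that coefficient by reducing the network to a tree.

*Step 1: Reduction to geodesics.* Multiply all couplings by an auxiliary real parameter $\kappa$. The variational equation is
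$$
\dot\xi_l=\kappa\sum_{k\to l}A_{lk}(t)(\xi_k-\xi_l),\qquad A_{lk}=\mathrm j\alpha_{lk}\frac{z_k}{z_l}-\mathrm j\overline{\alpha_{lk}}\frac{z_l}{z_k}.
$$
Let $d=d(v,l)$. Picard iteration gives $G_{lv}=\kappa^dG^0_{lv}+O(\kappa^{d+1})$, where
$$
G^0_{lv}(t)=\sum_{v=w_0\to\dots\to w_d=l}\ \int_{0<t_1<\dots<t_d<t}\ \prod_{r=1}^dA_{w_rw_{r-1}}(t_r)\,dt_1\cdots dt_d .\tag{10}
$$
In (10), $A$ is evaluated on the uncoupled motion $z_we^{\mathrm j\omega_wt}$, and $z$ now denotes the initial state.

By (4), the distance $d(v_a,l)$ is the sum of a function of $a$ and a function of $l$. Hence
$$
\det G=\kappa^{d_0}\det G^0+O(\kappa^{d_0+1}),\qquad d_0=mh+\sum_aa+\sum_lb_l .
$$
By rescaling time, the coefficient of $t^{mh+s}$ in $\det G$ is a homogeneous polynomial of degree $mh+s$ in $(\kappa,\omega)$. So at $\kappa=1$, the function $W_s$ has degree at most $s'=mh+s-d_0\le s$ in $\omega$. Its part of degree $s'$ is the coefficient of $t^{mh+s}$ in $\det G^0$.

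*Step 2: Reduction to a tree.* Call $d(v_{m-1},w)$ the *level* of $w$. By (4), a geodesic from $v_a$ to $l\in V$ is still a geodesic when preceded by $v_{m-1}\to\dots\to v_a$. So the level increases by one along each of its links.

Give the nodes positive weights $\mu(w)$ whose subset sums are all distinct. Make each $\mu(v_a)$ larger than the total weight outside $\{v_0,\dots,v_{m-1}\}$. Let $\gamma_l$ be the heaviest geodesic from $v_0$ to $l$.

If two of these geodesics meet at a node, they coincide up to that node, since both initial segments are heaviest. Together with the path $v_{m-1}\to\dots\to v_0$, they therefore form a tree $\mathcal T$ with at most $Ch$ nodes. The unique heaviest geodesic from $v_a$ to $l$ is the one in $\mathcal T$. This remains true after we reset $\mu=0$ outside $\mathcal T$.

Assign to $z_w$ the degree $\mu(w)$ at even levels and $-\mu(w)$ at odd levels. Expand each factor $A$ in (10) into its two monomials. A geodesic $\gamma$ from $v_a$ to $l$ produces terms of degree at most
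$$
2\sum_{w\in\gamma}\mu(w)-\mu(v_a)-\mu(l).
$$
Thus $G^0_{lv_a}$ has exactly one term of highest degree. It follows the path in $\mathcal T$ and takes the monomial $z_{\rm even}/z_{\rm odd}$ on every link.

Apart from its time integral, this term is a product of a factor depending on $a$ and a factor depending on $l$. The part of $\det G^0$ of the highest possible degree is consequently
$$
b\,z^\nu\det[I_{la}(t)],\qquad|b|\ge\Lambda^{-d_0},\tag{11}
$$
where $b$ is a constant and $\nu$ is supported in $\mathcal T$. Here
$$
I_{la}(t)=\int_{0<t_1<\dots<t_d<t}e^{\lambda_1t_1+\dots+\lambda_dt_d}\,dt_1\cdots dt_d,
$$
and $\lambda_r=\mathrm j(\omega_{\rm even}-\omega_{\rm odd})$ belongs to the $r$th link of the path from $v_a$ to $l$.

The variables outside $\mathcal T$ have degree zero. So if $\det G^0$ is regarded as a Laurent polynomial in the variables of $\mathcal T$ alone, the coefficient of $z^\nu$ is exactly $b\det I$.

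*Step 3: The determinant on the tree.* We show that for some $s\le\beta(B)$, the coefficient of $t^{mh+s}$ in $\det I$ is a nonzero polynomial in $\omega$. It suffices to check this at one complex value of $\omega$.

Since $\mathcal T$ is a tree, the numbers $\lambda$ on its links can be prescribed freely. Let $\Omega_w$ be their sum along the path from $v_{m-1}$ to $w$. Choose them so that $\Omega_w=0$ for $w\notin V$, while the $\Omega_l$ with $l\in V$ are distinct and nonzero. No $v_a$ lies in $V$, because $h\ge1$.

The function $e^{-\Omega_lt}I_{la}(t)$ is the convolution of the functions $e^{-\Omega_wt}$ over all nodes $w$ of the path from $v_a$ to $l$. Its Laplace transform at $1/u$ is $u^{h+a+1}H_l(u)$, where
$$
H_l(u)=u^{b_l}\prod_{w\in V\cap\gamma_l}(1+\Omega_wu)^{-1}.
$$

The $H_l$ are linearly independent. Indeed, in a nontrivial combination take a node $l$ of highest level among those with nonzero coefficient. No other term has a pole at $-1/\Omega_l$.

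Over the common denominator $\prod_{w\in V}(1+\Omega_wu)$, the numerators have degree at most $B+m-1$. The span of the $H_l$ thus has a basis with distinct orders of vanishing $s_1<\dots<s_m\le B+m-1$ at $u=0$. After the corresponding constant row operations, the entries of $[e^{-\Omega_lt}I_{la}]$ become
$$
\frac{t^{h+a+s_r}}{(h+a+s_r)!}\,(1+O(t)).
$$

The determinant of $[1/(h+a+s_r)!]_{r,a}$ is nonzero. To see this, multiply row $r$ by $(h+m-1+s_r)!$. The entry in column $a$ becomes a monic polynomial of degree $m-1-a$ in $s_r$, and we obtain a Vandermonde determinant.

Hence $\det I$ vanishes to order exactly $mh+s$, where
$$
s=\sum_aa+\sum_rs_r\le p(B+2p)=\beta(B).
$$

*Step 4: Integrality.* All derivatives of $I_{la}$ at $t=0$ are polynomials in $\omega$ with Gaussian integer coefficients. By Leibniz's rule, so are those of $\det I$. Therefore, in the coefficient of $t^{mh+s}$ in $\det I$, some monomial $\omega^{\mathbf k}$ of degree $s'$ has a coefficient of modulus at least $1/(mh+s)!$.

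Regard $W_s$ as a polynomial in the at most $s'$ frequencies occurring in $\omega^{\mathbf k}$, and let $Q$ be the coefficient of that monomial. Since $s'$ is the top degree, Step 1 shows that $Q$ does not depend on any frequency and comes from $\det G^0$ alone. By (10), it is a Laurent polynomial in $z$ with exponents between $-2m$ and $2m$ in each variable. By (11), as a Laurent polynomial in the variables of $\mathcal T$, it has a constant coefficient at $z^\nu$ of modulus at least
$$
\frac{\Lambda^{-d_0}}{(mh+s)!}\ge(2h)^{-Ch}.
$$

Put $D=\max\{4p,\beta(B)\}$. Condition on all coordinates of $(\theta(t_0),\omega)$ except the frequencies in $\omega^{\mathbf k}$ and the phases in $\mathcal T$. By Lemma 1(ii), the conditional density is at most $C^h$. Applying Lemma 4 first to these frequencies and then to these phases, we obtain
$$
\mathbb E\,|W_s(\theta(t_0),\omega)|^{-1/(2D)}\le(2h)^{Ch}.
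$$
Markov's inequality finishes the proof. ∎

## References

[1] B. Kralemann, A. Pikovsky and M. Rosenblum, Reconstructing phase dynamics of oscillator networks, *Chaos* 21 (2011), 025104.

[2] S. G. Shandilya and M. Timme, Inferring network topology from complex dynamics, *New J. Phys.* 13 (2011), 013004.

[3] M. Novaes, E. Roque dos Santos and T. Pereira, Recovering sparse networks: Basis adaptation and stability under extensions, arXiv:2104.00796 (2021).

[4] A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *Uspekhi Mat. Nauk* 14 (1959), 3–86.

[5] G. Tran and R. Ward, Exact recovery of chaotic systems from highly corrupted data, *Multiscale Model. Simul.* 15 (2017), 1108–1129.

[6] T. Pereira, E. Roque dos Santos and S. van Strien, Robust reconstruction of sparse network dynamics, arXiv preprint (2023).

[7] H. Schaeffer, G. Tran and R. Ward, Extracting sparse high-dimensional dynamics from limited data, *SIAM J. Appl. Math.* 78 (2018), 3279–3295.

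[8] J. Bento, M. Ibrahimi and A. Montanari, Learning networks of stochastic differential equations, *Advances in Neural Information Processing Systems* 23 (2010).

[9] J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmanić, On minimal observation time for recovering latent Hawkes networks, arXiv:2605.08400 (2026).

[10] B. Dönmez and B. Rink, Reconstructing resonant phase oscillator interactions from noisy time series, arXiv:2605.08993 (2026).

[11] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, *J. Nonlinear Sci.* 12 (2002), 553–583.

[12] N. Boullé, D. Halikias, S. E. Otto and A. Townsend, One-shot identification of analytic systems, arXiv:2611.30470 (2026).

[13] R. Joly, Observation and inverse problems in coupled cell networks, *Nonlinearity* 25 (2012), 657–676.

[14] A. G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.

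[15] C.-T. Lin, Structural controllability, *IEEE Trans. Automat. Control* 19 (1974), 201–208.
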